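\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Sharp Variance Floor for Estimating Expected Motif Counts in Exchangeable Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expected motif count can be estimated from a simulated network, or from the expected graph given sampled latent features. This note asks how accurate these estimates can be in the best case. For every exchangeable mixture model on $N$ nodes and every $k$-node motif that is neither complete nor empty, simulation has relative variance at least an absolute constant times $(k/N)^4$. So does the expected graph method, whenever the latent features nearly determine the links. We find the optimal leading constant, which is $1/6$, and all graph distributions and motifs that attain it.
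\end{abstract}

\section{Introduction and Problem Definition}

A \textbf{motif} of arity $k$ is a graph $H$ on $k$ nodes. Its \textbf{count} $\phi_H(G)$ in a graph $G$ on $N$ nodes is the number of $k$-sets that induce a copy of $H$. A model with latent features offers two unbiased estimators of $E[\phi_H]$. The \textbf{simulation estimator} generates a network and counts. The \textbf{plug-in estimator} of Schulte~\cite{schulte} samples only the latent features, and evaluates the count on the expected adjacency matrix. The \textbf{relative variance} of an estimator $X$ is
\[
\RV(X)=\Var(X)/E[X]^2 .
\]
An average of independent runs needs $\RV(X)/\varepsilon^2$ runs to reach relative root mean square error $\varepsilon$.

{\em The problem is to find how small the relative variance can be when both the model and the motif are chosen as favourably as possible.} Write $(N)_j=N(N-1)\cdots(N-j+1)$. We show that the answer is governed by
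\begin{equation}\label{eq:floor}
B(k,N)=\frac{k^2(k-1)^2}{6\,(N)_4}.
\end{equation}
The relative variance is at least $cB$ for an absolute constant $c>0$, and at least $(1-O(k/N))B$. These bounds hold for simulation in every model, and for the plug-in estimator when the decoder is close to deterministic. They are tight whenever $k$ is a perfect square. The lower bound has three main steps.

\begin{enumerate}
\item If the variance is very small, then conditioning $k$ nodes to form the motif barely changes the mean of any statistic built from three nodes at a time.
\item The same conditioning fixes the number of links among the $k$ nodes. The variance of this number must therefore be cancelled by products of disjoint links, which involve four nodes.
\item These products then correlate with the motif, which forces variance of order $N^{-4}$. Removing rare nodes of high expected degree makes the argument uniform over all models, motifs and arities.
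\end{enumerate}

Previous results cover special models or other counts. In an Erd\H{o}s--R\'enyi graph of fixed density, a fixed induced motif has relative variance of order $N^{-2}$, $N^{-3}$ or $N^{-4}$; see~\cite{bkr,jn} and \cite[Ch.~6]{jlr}. In a graphon model, the exponent is at most two for cliques, unless the count is deterministic~\cite{hps}. Bhattacharya, Chatterjee and Janson~\cite{bcj} treat non-induced counts in graphon models. They ask whether the exponent, called the principal degree, can be arbitrarily large (Problem~5.11), and they leave induced counts for future study (Remark~2.12). Our result implies that for induced counts the principal degree never exceeds four. Uniformly in $k$, the edge-statistics theorems~\cite{ahkt,kst,fs,mmnt} keep the probability of a motif away from one. This corresponds to the case $N=k$, and for larger $N$ yields a floor of order $1/\binom Nk$.

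The proof borrows three ideas. The orthogonal decomposition is that of Janson and Nowicki~\cite{jn}. Squaring the number of links is used for constant link probabilities in \cite[Lemma~2.2]{nps}, which traces it to~\cite{jk}. A degree bound followed by a fourth moment estimate is the strategy of~\cite{ahkt}. There the degree bound comes from the extremality of the host graph, so we need a different argument for it.

\section{Exchangeable Mixture Models}

A \textbf{model} first draws a global latent variable $z_0$. Given $z_0$, it draws i.i.d.\ node features $z_1,\ldots,z_N$. Given all of these, the undirected link indicators $A_{ij}$ are independent, with
\[
P(A_{ij}=1\mid z_0,\ldots,z_N)=W_{z_0}(z_i,z_j).
\]
The \textbf{decoder} $W$ is any measurable function with values in $[0,1]$ that is symmetric in the two node features. It is \textbf{deterministic} if its values lie in $\{0,1\}$. By the Aldous--Hoover theorem, the first $N$ nodes of every infinite exchangeable random graph have such a representation~\cite{dj}. Our constants do not depend on the model, so the decoder may vary with $N$ and generate sparse graphs.

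\section{Motif Count Estimators}

For a node set $J$, let $\omega_J$ consist of the features of the nodes in $J$ and the links among them. Let $G_k$ be the graph generated on $[k]=\{1,\ldots,k\}$. A \textbf{local estimator} has the form
\[
X=\sum_{J\subseteq[N],\,|J|=k}h(z_0,\omega_J),
\]
where $h$ is bounded, nonnegative, invariant under relabelling nodes, and has positive mean. Simulation uses $h=\mathbf 1\{G_k\cong H\}$. The plug-in estimator uses $h=P(G_k\cong H\mid z_0,\ldots,z_k)$. This is the product formula of~\cite{schulte}, taken over distinct nodes with each undirected link used once. Counting ordered tuples multiplies $X$ by a constant and leaves $\RV(X)$ unchanged.

The \textbf{leakage} of $X$ is the share of its mean that comes from node sets not forming the motif:
\[
\zeta=E[h\,\mathbf 1\{G_k\not\cong H\}]\,/\,E[h].
\]
Simulation has $\zeta=0$. For the plug-in estimator, $\zeta=E[h(1-h)]/E[h]$ is the probability that a copy of the motif is destroyed when its links are redrawn from the same features. It is zero for a deterministic decoder.

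Let $M=\binom k2$, and let $\ell$ be the smaller of the number of links and the number of non-links of $H$. Throughout, $4\le k\le N$ and $\ell\ge1$. (A complete or empty motif can have a constant count.) The \textbf{scaled leakage} is $\lambda=k^4\zeta/\ell$.

\section{A Variance Floor for Mixture Models}

The next proposition is our main result.

\begin{proposition}\label{prop:main}
There are absolute constants $c,C>0$ such that for every model, motif and local estimator $X$:
\begin{enumerate}
\item If $\lambda\le c$, then $\RV(X)\ge c\,B(k,N)$.
\item $\RV(X)\ge\bigl(1-Ck/N-C\sqrt\lambda\,\bigr)\,B(k,N)$.
\end{enumerate}
\end{proposition}

Thus no choice of model lets simulation reach relative error $\varepsilon$ with fewer than $cB/\varepsilon^2$ networks. The plug-in estimator can use fewer latent samples only if its scaled leakage exceeds $c$. Some condition of this kind is necessary, since the plug-in estimator is constant in an Erd\H{o}s--R\'enyi model.

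\paragraph{Inner Product Decoders} The variational graph auto-encoder~\cite{kw} has standard normal features in $\mathbb R^t$ and the decoder $W(z_i,z_j)=\operatorname{sigmoid}(z_i\cdot z_j)$. Fix $k$ and let $t\to\infty$. By the central limit theorem, the $M$ variables $z_i\cdot z_j/\sqrt t$ converge to independent standard normals. For the plug-in estimator, $E[h]$ therefore has a positive limit, while $E[h(1-h)]\le 2M\,E[W(1-W)]\to0$. Hence part~1 applies to sampling from this prior, for all $N$, once $t$ exceeds a threshold that depends only on $k$.

\paragraph{Directed Motifs} In a model with independent directed links, condition the estimator on the latent variables and the underlying undirected graph. The result is a local estimator with the same mean and no larger variance. Its leakage for the underlying undirected motif is no larger than the original leakage. So the floor also holds for directed motifs whose underlying graph is neither complete nor empty.

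\section{Attainable vs.\ Unattainable Rates}

In the \textbf{bipartite model}, the features are independent fair signs, and two nodes are linked exactly when their signs differ. The decoder is deterministic, so the two estimators coincide. For example, four nodes induce the star $K_{1,3}$ exactly when the product of their signs is $-1$. Therefore
\[
\phi_{K_{1,3}}=\frac12\sum_{|J|=4}\Bigl(1-\prod_{i\in J}z_i\Bigr),\qquad
\RV(\phi_{K_{1,3}})=\binom N4^{-1}=B(4,N).
\]
The degeneracy of this star count was observed in \cite[Example~4.6]{bcj}. It is the first member of a family that meets the floor.

\begin{proposition}\label{prop:tight}
Let $r\ge2$ be an integer, and consider the complete bipartite motif $H=K_{(k+r)/2,(k-r)/2}$ in the bipartite model.
\begin{enumerate}
\item If $k=r^2$ and $N\ge 8k$, then $\RV(\phi_H)=(1+O(k^2/N^2))\,B(k,N)$, with an absolute implied constant.
\item If $k=r^2+2$, there is a local estimator with $\lambda<12$ and relative variance $O_k(N^{-6})$.
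\end{enumerate}
\end{proposition}

By part~1, the power of $N$, the dependence on $k$ and the constant $1/6$ in Proposition~\ref{prop:main} are optimal. By part~2, its leakage threshold for local estimators is optimal up to a constant factor. The last proposition shows that the extremal example is unique, and that the rate $N^{-4}$ requires an arithmetic coincidence.

\begin{proposition}\label{prop:unique}
Fix a model and a motif with $E[\phi_H]>0$.
\begin{enumerate}
\item We have $\RV(\phi_H)/B(k,N)\to1$ as $N\to\infty$ if and only if, possibly after complementing both the graph and the motif, the graph has the distribution of the bipartite model, $k=r^2$, and $H=K_{(k+r)/2,(k-r)/2}$.
\item If $M$ does not divide $(k-2)\ell^2$, then $\RV(\phi_H)\ge c_kN^{-3}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
\end{proposition}

For instance, part~2 covers every motif of arity $5$, $6$ or $7$.

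\section{Conclusion}

Cancellations can make a motif count far less variable than the usual rate $1/N$ suggests. This note showed that for induced motifs in exchangeable mixture models they stop at order $(k/N)^4$, and identified the extremal constant and distribution. The limit applies to every simulated network, and to the expected graph whenever the features nearly determine the links. To go below it, a local estimator must give weight to node sets that do not form the motif, as the plug-in estimator does for a noisy decoder.

\section*{Proof of Proposition~\ref{prop:main}}

Until the last paragraph of this proof, assume that $z_0$ is constant. Put $L=h/E[h]$, and define a distribution $Q$ of $\omega_{[k]}$ by $E_Q[g]=E[Lg]$. Then $Q(G_k\not\cong H)=\zeta$. Variances and norms $\|\cdot\|_2$, $\|\cdot\|_4$ always refer to the original distribution.

\paragraph{Decomposition by Node Sets} Let $E_I$ denote conditional expectation given $\omega_I$. Since $\omega_I$ and $\omega_J$ are independent given $\omega_{I\cap J}$, we have $E_IE_J=E_{I\cap J}$. For $J\subseteq[k]$ define
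\[
L_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E_IL,\qquad w_j=\binom kj E[L_{[j]}^2].
\]
By inclusion--exclusion, $L=\sum_JL_J$, $L_\emptyset=1$, and $E_IL_J=0$ unless $J\subseteq I$. By symmetry, $L_J$ extends to all $J\subseteq[N]$ with $|J|\le k$, and distinct $L_J$ are orthogonal. A set of size $j$ lies in a fraction $\theta_j=(k)_j/(N)_j$ of the $k$-sets. So $X/E[X]=\sum_J\theta_{|J|}L_J$, and
\begin{equation}\label{eq:levels}
\RV(X)=\sum_{j=1}^k\theta_jw_j .
\end{equation}
Call a function of $\omega_{[k]}$ \textbf{3-local} if it is a sum of bounded functions of sets $\omega_I$ with $|I|\le3$. Such a function $g$ is orthogonal to $L_J$ for $|J|\ge4$. With $w=w_1+w_2+w_3$, Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
|E_Q[g]-E[g]|\le\sqrt{w\Var(g)}\qquad\text{for 3-local }g.
\end{equation}
Finally let
\[
\kappa=\frac{M^2}{36\binom k4}=\frac{k(k-1)}{6(k-2)(k-3)}\in(1/6,1],\qquad\text{so that }B=\theta_4\kappa .
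\]

\begin{lemma}\label{lem:key}
Let $\eta=w+\lambda$. Then $w_4\ge(1-C_0\sqrt\eta\,)\kappa$ for an absolute constant $C_0\ge1$.
\end{lemma}

\begin{proof}
All implied constants below are absolute. We may assume that $\eta$ is below any fixed positive constant, because otherwise the claim is trivial for large $C_0$. After complementing the graph and the motif if necessary, $H$ has $\ell$ links and density $p=\ell/M\le1/2$. Let $d_1,\ldots,d_k$ be its degrees, let $\bar d=(k-1)p$ be their mean, and set
\[
\sigma^2=\ell+\sum_i(d_i-\bar d)^2\ge1.
\]
Since $\bar d^{\,2}\le2p\ell\le\ell$, we have $\bar d\le\sigma$ and $d_i\le2\sigma$. The definition of $\lambda$ gives $k^2\zeta\le\eta$ and $k^4\zeta\le\eta\sigma^2$.

All sums below are over nodes in $[k]$. If $f_{ij}=f(z_i,z_j,A_{ij})$ is symmetric in $i,j$, then expanding the variance into covariances gives
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_{i<j}f_{ij}\Bigr)\le M\,E[f_{12}^2]+k\,E\Bigl[\bigl((k-1)E[f_{12}\mid z_1]\bigr)^2\Bigr].
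\end{equation}

\emph{Step 1: hubs are rare.} Let $\delta(z)=(k-1)E[A_{12}\mid z_1=z]$. Call node $i$ a hub if $\delta(z_i)>4\sigma$. The number $b$ of hubs is binomial; let $\beta$ be its mean. Put $q_i=1/\delta(z_i)$ for hubs and $q_i=0$ otherwise, and define
\[
g=\sum_{i<j}A_{ij}(q_i+q_j)=\sum_iq_i\deg(i),\qquad E[g]=\beta .
\]
If $G_k\cong H$, all degrees are at most $2\sigma$, so $g\le b/2$. In any case $g\le k^2$. Thus $E_Q[g-b/2]\le\eta$, whereas $E[g-b/2]=\beta/2$.

Apply~\eqref{eq:var} to $g$. The first term is at most $4M\,E[A_{12}q_1^2]=2kE[q_1]\le\beta/2$. The expression squared in the second term is $\mathbf 1\{1\text{ is a hub}\}+\xi$, where $\xi=(k-1)E[A_{12}q_2\mid z_1]$ satisfies $0\le\xi\le\beta/4$ and $E[\xi]=\beta/k$. So the second term is at most $2\beta+\beta^2/2$. As $\Var(b)\le\beta$, inequality~\eqref{eq:test} for $g-b/2$ gives
\[
\beta/2\le\eta+\sqrt{6\eta(\beta+\beta^2)}.
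\]
For small $\eta$ this forces $\beta=O(\eta)$. Hence $E[b^2]\le E[b^4]=O(\eta)$, and~\eqref{eq:test} for $b^2$ gives
\begin{equation}\label{eq:hubs}
E_Q[b^2]=O(\eta).
\end{equation}

\emph{Step 2: the link count without hubs.} Let $a_{ij}=A_{ij}-p$ if neither node is a hub, and $a_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:a}
|a_{12}|\le1,\qquad (k-1)E[\,|a_{12}|\mid z_1]\le5\sigma .
\end{equation}
Put $S=\sum_{i<j}a_{ij}$ and $U=\sum_{i<j}a_{ij}^2$. Both are bounded by $k^2$ in absolute value. If $G_k\cong H$, then $\sum_{i<j}(A_{ij}-p)=0$, so $|S|\le(2\sigma+\bar d)b\le3\sigma b$. Therefore
\begin{equation}\label{eq:S}
E_Q[S^2]\le9\sigma^2E_Q[b^2]+k^4\zeta=O(\eta\sigma^2).
\end{equation}
If $G_k\cong H$, then also $U\le\sum_{i<j}(A_{ij}-p)^2=\ell(1-p)$, so $E_Q[U]\le2\sigma^2$. By~\eqref{eq:var} and~\eqref{eq:a}, $\Var(U)\le11\sigma E[U]$. Now~\eqref{eq:test} gives $E[U]\le2\sigma^2+\sqrt{11\eta\sigma E[U]}$, whence $E[U]=O(\sigma^2)$.

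Let $\bar a(z)=E[a_{12}\mid z_1=z]$ and $\psi_{ij}=a_{ij}-\bar a(z_i)-\bar a(z_j)+E[a_{12}]$, so that $E[\psi_{ij}\mid z_i]=0$. We have the orthogonal decomposition
\[
S=F+\Psi,\qquad F=(k-1)\sum_i\bar a(z_i)-M\,E[a_{12}],\qquad \Psi=\sum_{i<j}\psi_{ij}.
\]
Write $\gamma=\|F\|_2$, $\nu=\|\Psi\|_2$ and $\rho=E[\psi_{12}^2]$. Then $\nu^2=M\rho\le E[U]=O(\sigma^2)$.

\emph{Step 3: fourth moments.} By~\eqref{eq:a}, $F-E[F]$ is a sum of independent centred variables bounded by $10\sigma$. Its fourth moment is at most $3\gamma^4+100\sigma^2\gamma^2$, so $\|F\|_4=O(\gamma+\sigma)$.

Also by~\eqref{eq:a}, $|\psi_{12}|\le4$ and $(k-1)E[\psi_{12}^2\mid z_1]\le80\sigma$. In the expansion of $E[\Psi^4]$, a term vanishes if some node occurs in exactly one factor. Three kinds of term remain.
\begin{itemize}
\item There are $M$ terms on two nodes, each at most $16\rho$.
\item There are $O(k^3)$ terms on three nodes, of the form $E[\psi_{12}^2\psi_{13}^2]$ or $E[\psi_{12}^2\psi_{13}\psi_{23}]$. By Cauchy--Schwarz, each is at most $E[\psi_{12}^2\psi_{13}^2]\le80\sigma\rho/(k-1)$.
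\item There are $O(k^4)$ terms on four nodes, of the form $E[\psi_{12}^2\psi_{34}^2]$ or $E[(\psi_{12}\psi_{34})(\psi_{23}\psi_{14})]$. Each is at most $\rho^2$.
\end{itemize}
Thus $E[\Psi^4]=O(\nu^2+\sigma\nu^2+\nu^4)$, and $\|\Psi\|_4=O(\sigma)$.

\emph{Step 4: $F$ is negligible.} The functions $F^2$ and $SF$ are 3-local, and both have mean $\gamma^2$. By~\eqref{eq:test}, \eqref{eq:S} and Step~3,
\begin{align*}
E_Q[F^2]&\le\gamma^2+O\bigl(\sqrt\eta\,(\gamma+\sigma)^2\bigr),\\
\gamma^2&\le\sqrt{E_Q[S^2]\,E_Q[F^2]}+\sqrt\eta\,\|S\|_4\|F\|_4=O\bigl(\sqrt\eta\,(\gamma+\sigma)^2\bigr).
\end{align*}
For small $\eta$, both $\gamma^2$ and $E_Q[F^2]$ are therefore $O(\sqrt\eta\,\sigma^2)$. Since $\Psi=S-F$,
\begin{equation}\label{eq:Psi}
E_Q[\Psi^2]=O(\sqrt\eta\,\sigma^2).
\end{equation}

\emph{Step 5: $\Psi$ is not negligible.} Consider the nonnegative 3-local function
\[
T=U+\sum_i\Bigl(\sum_{j\ne i}a_{ij}\Bigr)^2 .
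\]
If $G_k\cong H$ and $b=0$, then $T=\ell(1-p)+\sum_i(d_i-\bar d)^2\ge\sigma^2/2$. By~\eqref{eq:hubs}, this event has $Q$-probability $1-O(\eta)$.

For $J\subseteq[k]$, let $S_J$ be the sum of the $a_{ij}$ over pairs inside $J$. Comparing the coefficients of equal, overlapping and disjoint pairs shows that
\[
S^2+T=16\cdot2^{-k}\sum_{J\subseteq[k]}S_J^2 .
\]
For nonempty $J$ we have
\[
S_J=\frac{\binom{|J|}2}{M}E[F]+\frac{|J|-1}{k-1}E_J\bigl(F-E[F]\bigr)+E_J\Psi .
\]
The three terms are orthogonal and $E_J$ contracts both norms. So $E[S_J^2]\le\gamma^2+\nu^2$ and $\|S_J\|_4=O(\sigma)$. It follows that $E[T]\le16(\gamma^2+\nu^2)$ and $\|T\|_2=O(\sigma^2)$. Inequality~\eqref{eq:test} and Step~4 give
\[
(1-O(\eta))\,\sigma^2/2\le E_Q[T]\le16\nu^2+O(\sqrt\eta\,\sigma^2).
\]
Hence $\nu^2\ge\sigma^2/40$ for small $\eta$.

\emph{Step 6: disjoint links.} Define
\[
\Delta_{[4]}=\psi_{12}\psi_{34}+\psi_{13}\psi_{24}+\psi_{14}\psi_{23},
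\]
define $\Delta_J$ likewise for every 4-set $J\subseteq[k]$, and put $\Delta=2\sum_J\Delta_J$. We have $E_I\Delta_J=0$ unless $J\subseteq I$. So the $\Delta_J$ are orthogonal to each other, to all 3-local functions, and to all $L_I$ with $|I|\ne4$. In particular,
\[
E_Q[\Delta]^2\le w_4\|\Delta\|_2^2=4w_4\binom k4\|\Delta_{[4]}\|_2^2 .
\]
The function $\Psi^2-\Delta$ is 3-local with mean $\nu^2$. It is orthogonal to $\Delta$, so its variance is at most $E[\Psi^4]=O(\sigma^4)$. By~\eqref{eq:test}, \eqref{eq:Psi} and Step~5,
\[
-E_Q[\Delta]=E_Q[\Psi^2-\Delta]-E_Q[\Psi^2]\ge\nu^2-O(\sqrt\eta\,\sigma^2)\ge(1-O(\sqrt\eta))\,M\rho>0 .
\]
Together these give
\begin{equation}\label{eq:last}
w_4\ge(1-O(\sqrt\eta))\,\kappa\,\frac{9\rho^2}{\|\Delta_{[4]}\|_2^2}.
\end{equation}
Each of the three products in $\Delta_{[4]}$ has norm $\rho$. So $\|\Delta_{[4]}\|_2\le3\rho$, which proves the lemma.
\end{proof}

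\paragraph{From the Lemma to the Floor} For $j\le3$ we have $\theta_j\ge\theta_3\ge\theta_4N/k$. By~\eqref{eq:levels}, Lemma~\ref{lem:key} and $\kappa\le1$,
\[
\RV(X)/B\ge\frac Nk\,w+\max\bigl\{0,\;1-C_0\sqrt w-C_0\sqrt\lambda\bigr\}.
\]
Part~2 follows from $Nw/k-C_0\sqrt w\ge-C_0^2k/(4N)$. For part~1, let $c_0=1/(16C_0^2)$ and suppose that $\lambda\le c_0$. Then either $w\ge c_0$ or the maximum is at least $1/2$. In both cases $\RV(X)\ge c_0B$.

\paragraph{The Global Latent Variable} For general $z_0$, let $u=E[X\mid z_0]/E[X]$. Where $u>0$, let $\RV_0$ and $\lambda_0$ be the relative variance and scaled leakage given $z_0$. Then $E[u]=1$, $E[u\lambda_0]=\lambda$, and
\begin{equation}\label{eq:mix}
\RV(X)=\Var(u)+E[u^2\,\RV_0].
\end{equation}
With $R=\min\{1,\RV_0/B\}$, this gives $\RV(X)/B\ge E[u^2R^2]\ge E[uR]^2$. Treat $u$ as a probability density for $z_0$ and apply the bounds above conditionally. If $\lambda\le c_0/2$, Markov's inequality gives $E[uR]\ge c_0/2$. For any $\lambda$, Jensen's inequality gives $E[uR]\ge1-C_0^2k/(4N)-C_0\sqrt\lambda$. Since $x^2\ge 2x-1$, the proposition holds with $c=c_0^2/4$ and $C=2C_0^2$. \qed

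\section*{Proof of Proposition~\ref{prop:tight}}

Let $y=z_1+\cdots+z_k$, and let $e_j$ be the $j$th elementary symmetric polynomial in these signs. It is a polynomial of degree $j$ in $y$ with the parity of $j$. Newton's identities give
\[
e_2=\frac{y^2-k}2,\qquad e_4=\frac{y^4-(6k-8)y^2+3k(k-2)}{24}.
\]
If $h$ is a function of $|y|$, then expanding $L$ in products of signs gives
\begin{equation}\label{eq:fourier}
w_j=E_Q[e_j]^2\Big/\binom kj,
\end{equation}
which vanishes for odd $j$. We have $G_k\cong H$ exactly when $|y|=r$.

For part~1, $y^2=k$ under $Q$. So $e_2=0$ and $e_4=-M/6$, which means $w_2=0$ and $w_4=\kappa$. To bound the other weights, note that at $y=r$,
\[
\sum_je_jx^j=(1-x^2)^{(k-r)/2}(1+x)^r .
\]
For $6\le j\le k$, the modulus of this polynomial on the circle $|x|=\sqrt{j/k}$ is at most $\exp(j/2+\sqrt j)\le\exp(j)$. Cauchy's estimate gives $e_j^2\le\exp(2j)(k/j)^j\le\exp(2j)\binom kj$, so $w_j\le\exp(2j)$. Now use~\eqref{eq:levels} with $\theta_j\le\theta_4(k/N)^{j-4}$. Since $\exp(2)<8$, the terms with $j\ge6$ sum to $O(\theta_4k^2/N^2)$.

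For part~2, choose $h$ so that $Q$ gives probability $\zeta=2/(k^2-k+2)$ to $|y|=k$, and the remaining probability to $|y|=r$. Then
\[
E_Q[y^2-k]=0,\qquad E_Q[(y^2-k)^2]=2k(k-1),
\]
just as for independent signs. So the first five moments of $y$ are unchanged, and $w_1=\cdots=w_5=0$ by~\eqref{eq:fourier}. Equation~\eqref{eq:levels} gives $\RV(X)=O_k(N^{-6})$. Finally, $\ell=(k^2-k-2)/4$, so $\lambda=8k^4/((k^2-k)^2-4)<12$ for $k\ge6$. \qed

\section*{Proof of Proposition~\ref{prop:unique}}

As before, assume that $H$ has $\ell$ links and density $p=\ell/M$.

In part~1, sufficiency is Proposition~\ref{prop:tight}. Conversely, suppose that $\RV(\phi_H)/B\to1$. By~\eqref{eq:mix}, \eqref{eq:levels} and Lemma~\ref{lem:key}, almost every $z_0$ has $u=1$, $w=0$ and $w_4=\kappa$. Fix such a $z_0$. Then $\eta=0$, so Steps~1 and~4 give $\beta=\gamma=0$. Therefore $E[A_{12}\mid z_1]=p$ and $\psi_{ij}=A_{ij}-p$. By~\eqref{eq:last}, $\|\Delta_{[4]}\|_2=3\rho$. This is equality in the triangle inequality, so the three products in $\Delta_{[4]}$ agree almost surely. The signs $s_{ij}=2A_{ij}-1$ of the $\psi_{ij}$ then satisfy
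\[
s_{12}s_{34}=s_{13}s_{24}=s_{14}s_{23}.
\]
Consequently the product $s_{ij}s_{jm}s_{im}$ is the same for two triples that share two nodes, and hence for all triples. Disjoint triples are independent, so the common value is a constant $\tau\in\{-1,1\}$.

Because $E[A_{12}\mid z_1]=p$, the signs $s_{12},s_{13},\ldots$ are i.i.d.\ with mean $2p-1$. They determine the graph through $s_{ij}=\tau s_{1i}s_{1j}$. Taking means gives $2p-1=\tau(2p-1)^2$, so $p=1/2$. The graph thus follows the bipartite model if $\tau=-1$, and its complement if $\tau=1$. The motif is complete bipartite in the first case and a union of two disjoint cliques in the second. It cannot be both, so $\tau$ does not depend on $z_0$. If $r$ is the difference of the part sizes, then~\eqref{eq:fourier} shows that the relative variance has order $N^{-2}$ unless $r^2=k$.

For part~2, fix $z_0$ with $u>0$. Let $p'=E[A_{12}]$, let $f=E[A_{12}\mid z_1]-p'$, and let $Y$ be the number of links of $G_k$. Apply~\eqref{eq:test} to the three 3-local functions in the following table, where $n=\sum_i\binom{d_i}2$.
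\[
\begin{array}{c|c|c}
g & E[g] & E_Q[g]\\\hline
A_{12} & p' & p\\
(Y-\ell)f & (k-1)E[f^2] & 0\\
A_{12}A_{13} & p'^2+E[f^2] & n/((k-2)M)
\end{array}
\]
Each function is bounded by $M$, so $n=(k-2)\ell^2/M+O_k(\sqrt w)$. By hypothesis, $(k-2)\ell^2/M$ is at distance at least $1/M$ from the integer $n$. Hence $w$ is at least a positive constant that depends only on $k$. The claim follows from~\eqref{eq:levels}, \eqref{eq:mix} and $E[u^2]\ge1$. \qed

\end{document}
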